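# On the bias of matching without replacement with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the exact asymptotic bias of matching without replacement when the number of covariates is proportional to the logarithm of the sample size. For independent covariate blocks and additive distances, optimal and greedy matching have the same limit, given by an unbalanced entropic transport problem. Controls can run out even when the propensity score tends to zero uniformly at a polynomial rate, and an information criterion determines when they do. For Mahalanobis matching on normal covariates, the fraction of bias removed is obtained in closed form.

## 1 Introduction

A matched observational study pairs each treated unit with a nearby control and compares outcomes within the pairs. The distance is typically a sum of contributions from many covariates, and each control is typically used at most once. Sävje (2022) showed that the second feature generally makes the estimator inconsistent if the propensity score exceeds one-half somewhere, because controls then run out locally. The natural remedy is a larger pool. If $N_1$ treated units are matched from about $N_1^r$ controls with $r>1$, the propensity score tends to zero, and consistency can be restored (Abadie & Imbens, 2012).

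These results keep the number of covariates fixed. So do the theory for matching with replacement (Abadie & Imbens, 2006) and the recent theory for propensity scores below one-half (Guo & Rothenhäusler, 2023; Jin, 2026). Pairs then become exact in the limit, provided that controls are available.

With many covariates, pairs are far from exact, and the question is how much of the bias they remove. Rubin (1980) and Gu and Rosenbaum (1993) studied this question by simulation. The analytic approximations of Rubin and Thomas (1992) concern matching on a scalar score. Close pairs cease to exist when the number of covariates is of the order of the logarithm of the sample size, and Cytrynbaum (2026) gives lower bounds for experiments in that regime. I know of no earlier result that identifies the limit of the matching estimator there.

This paper identifies the limit. The distribution of the confounders among the matched controls solves a transport problem with two entropy penalties. One reflects that matches are inexact. The other reflects that controls cannot be reused, and it is present when the pool falls below a critical size. Three consequences follow.

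- Optimal and greedy matching remove the same amount of bias.
- Scarcity of controls is not governed by the propensity score. With many normal covariates, it persists until there are nearly $N_1^{3/2}$ controls.
- When the two groups are of comparable size, matching generally removes none of the bias. This is shown separately for bounded distances, and it covers discrete covariates.

The main difficulty is one of precision. A confounder contributes a term of order one to a distance of order $d$ that fluctuates on the scale $\sqrt d$. Large deviation estimates and central limit theorems cannot detect such a term. The proof instead shows that, after a suitable recentering of the distances, the local structure of the matching problem does not depend on the confounders at all. The bias can then be found without solving the limiting assignment problem.

## 2 Illustration

Suppose that there are $N_0$ controls and $d\approx4.5\log N_0$ independent standard normal covariates, one of which has a shifted mean among the treated. A typical coordinate of a treated unit's nearest control then behaves as half of the treated unit's coordinate plus noise of variance $1/2$. Matching with replacement removes half of the bias.

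The coordinates of a nearest control thus have variance $3/4$, so nearest controls are unusually close to the origin. Only about $N_0^{0.915}$ controls are that central, and all treated units compete for them. If $N_1=N_0^{0.98}$, the treated fraction tends to zero, and yet almost every treated unit must settle for a less central control. Centrality then matters more for the selection, and the confounder matters less. Corollary 1 shows that the share of bias removed falls from 50% to 29%.

The tendency of a few central points to be the nearest neighbors of many others is known as hubness (Radovanović et al., 2010). The rest of the paper works out its effect on matching.

## 3 Preliminaries

### 3.1 Notation and regularity conditions

The treated units $\mathcal T$ and the controls $\mathcal C$ are independent random samples of sizes $N_1<N_0$. A unit has a treatment indicator $W$, an outcome $Y=Y(W)$, and covariates $X=(Z,V_1,\dots,V_d)$. Each component takes values in a Polish space and may be a block of several variables. The distance is

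$$D(x,x')=c_0(z,z')+\sum_{k=1}^d c(v_k,v_k'),$$

where $c_0$ and $c$ are nonnegative measurable functions. Write $D_{ij}=D(X_i,X_j)$.

A matching is an injection $m:\mathcal T\to\mathcal C$, and $\mathcal M$ denotes its image. Three methods are considered.

- *Optimal matching* minimizes $\sum_iD_{i\,m(i)}$ (Rosenbaum, 1989).
- *Root-optimal matching* minimizes $\sum_iD_{i\,m(i)}^{1/2}$. This is the sum of Euclidean distances when $D$ is their square.
- *Greedy matching* takes the treated units in sampling order and gives each the nearest control still available.

Greedy matching breaks ties in favor of the lowest index. The other two methods break ties by minimizing $\sum_{j\in\mathcal M}2^j$. The set $\mathcal M$ is then unique.

The estimand and the estimator are

$$\tau=\mathrm E\{Y(1)-Y(0)\mid W=1\},\qquad \hat\tau=\frac1{N_1}\sum_{i\in\mathcal T}(Y_i-Y_{m(i)}).$$

Limits are taken as $d\to\infty$, with the functions and component distributions held fixed.

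**Condition 1.**

1. *Independent components.* The components of $X$ are independent within each group. Among the treated, $Z\sim P_1$ and $V_k\sim p_1$. Among the controls, $Z\sim P_0$ and $V_k\sim p_0$.
2. *Unconfoundedness.* $\mathrm E\{Y(0)\mid X,W\}=\mu(Z)$ for a bounded measurable $\mu$.
3. *Bounded variances.* $\operatorname{var}(Y\mid W=1)$ and $\operatorname{var}(Y\mid X,W=0)$ are uniformly bounded.
4. *Sample sizes.* $\log N_1=Rd+O(1)$ and $\log N_0=rRd+O(1)$, where $R>0$ and $r\ge1$.

Any fixed number of the $V_k$ can be moved into $Z$. The investigator need not know which covariates affect the outcome.

### 3.2 Two information constraints

Let $r>1$. Suppose that the pairs $(v_k,v_k')$ of a typical match have empirical distribution near $\gamma$, with marginals $p_1$ and $q$. A treated unit sees about $N_0\exp\{-d\,\mathrm{KL}(\gamma\|p_1\otimes p_0)\}$ controls of this kind, and it needs one. The sample contains about $N_0\exp\{-d\,\mathrm{KL}(q\|p_0)\}$ controls with empirical distribution near $q$, and the matching needs $N_1$. This suggests the convex program

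$$\text{minimize}\ \int c\,d\gamma\quad\text{subject to}\quad \mathrm{KL}(\gamma\|p_1\otimes p_0)\le rR,\quad \mathrm{KL}(q\|p_0)\le(r-1)R. \tag{1}$$

With only the first constraint, this is the description of the nearest word in a random codebook (Zamir & Rose, 2001; Dembo & Kontoyiannis, 2002). Versions with a prescribed second marginal appear in Saldi et al. (2015) and Bai et al. (2023).

Let $\varepsilon$ and $\rho$ be the Lagrange multipliers of the two constraints, and put $\sigma=\varepsilon+\rho$. Up to a constant, the Lagrangian is

$$\int c\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\|p_1\otimes p_0)+\rho\,\mathrm{KL}(q\|p_0). \tag{2}$$

This is an unbalanced entropic transport objective in the sense of Chizat et al. (2018). Its minimizers have the following form.

**Definition 1.** Let $\varepsilon>0$ and $\rho\ge0$. A distribution $\gamma$ with marginals $p_1$ and $q$ is an *$(\varepsilon,\rho)$-coupling* for $(p_1,p_0,c)$ if there are real functions $a$ and $b$, called potentials, such that

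$$\frac{dq}{dp_0}=e^{a/\sigma},\qquad \frac{d\gamma}{d(p_1\otimes q)}=e^{-w/\varepsilon},\qquad w(v,v')=c(v,v')-b(v)+a(v').$$

**Condition 2.** We have $r>1$, and there is an $(\varepsilon,\rho)$-coupling $\gamma$ for $(p_1,p_0,c)$ with the following properties.

1. *Multipliers.* $\mathrm{KL}(\gamma\|p_1\otimes p_0)=rR$, and one of two cases holds:
   - the *scarce case*, with $\rho>0$ and $\mathrm{KL}(q\|p_0)=(r-1)R$;
   - the *abundant case*, with $\rho=0$ and $\mathrm{KL}(q\|p_0)<(r-1)R$.
2. *Moments.* $|a(v')|+|b(v)|+c(v,v')\le F(v)+F(v')$ for a function $F$ with all moments finite under $p_1$ and $q$.
3. *No lattice.* Let $(V,V')\sim\gamma$. For $(s,t)\ne(0,0)$, the variable $s\,a(V')+t\,w(V,V')$ is not almost surely congruent modulo one to a function of $V$. For $t\ne0$, the variable $t\,w(V,V')$ is not almost surely congruent modulo one to a function of $V'$. In the abundant case, only the first requirement with $s=-t$ is imposed.
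4. *Confounders.* The triple $(P_1,P_0,c_0)$ has an $(\varepsilon,\rho)$-coupling $\Gamma$ for the same multipliers.

Write $a_0,b_0,w_0$ for the functions belonging to $\Gamma$, and $Q$ for its second marginal. The next lemma shows that the condition places no restriction on the shape of bounded continuous covariates.

**Lemma 1.** If $c$ is bounded, an $(\varepsilon,\rho)$-coupling with bounded potentials exists, and it uniquely minimizes (2) among distributions with first marginal $p_1$.

Suppose that $p_1$ and $p_0$ have densities on a bounded Euclidean set, $c$ is squared Euclidean distance, $c_0$ is bounded, and $r>1$. Then Condition 2 holds with the multipliers of (1), except in the borderline case where $\rho=0$ and the second constraint holds with equality.

## 4 The limit of the matching estimator

Changing one unit can set off a long chain of reassignments. Sävje (2022) points to these chains as the obstacle to a large sample analysis, and remarks that the set of matched controls is more stable than the pairs. The following standard exchange property makes the remark exact.

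**Lemma 2.** For each of the three methods:

- deleting a treated unit removes one control from $\mathcal M$ and adds none;
- deleting a matched control replaces it by one other control;
- deleting an unmatched control leaves $\mathcal M$ unchanged.

The estimator depends on the matching only through $\mathcal M$. The lemma therefore allows a small fraction of troublesome units to be discarded, however poor their matches are. This is the starting point for the main result.

**Proposition 1.** Given Conditions 1 and 2, optimal, root-optimal and greedy matching all satisfy

$$\hat\tau-\tau\ \longrightarrow\ \int\mu\,dP_1-\int\mu\,dQ\qquad\text{in probability.}$$

In the abundant case, nearest neighbor matching with replacement has the same limit.

The $d$ other components affect the bias only through the two numbers $\varepsilon$ and $\rho$. In the abundant case, the limit is that of a kernel estimator with a fixed bandwidth:

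$$\int\mu\,dQ=\int\frac{\int\mu(z')e^{-c_0(z,z')/\varepsilon}P_0(dz')}{\int e^{-c_0(z,z')/\varepsilon}P_0(dz')}\,P_1(dz).$$

In general, the weight given to a control with confounder value $z'$ is

$$\frac{dQ}{dP_0}(z')=\left[\int e^{\{b_0(z)-c_0(z,z')\}/\varepsilon}P_1(dz)\right]^{\varepsilon/(\varepsilon+\rho)}.$$

The bracket measures the demand for such controls. Under scarcity its exponent is less than one, which flattens the weights. In a fixed dimension, the ban on reuse places a ceiling on the weights and matters only where the ceiling is reached. Here it distorts the weights everywhere.

Which case applies does not depend on $P_1$ and $P_0$. If $p_1=p_0$ and $dP_1/dP_0$ is bounded, the propensity score is uniformly $O(N_1^{1-r})$ in both cases.

Consider now two normal populations with a common, known covariance matrix, matched on the Mahalanobis distance. After a linear transformation, $p_1=p_0=P_0=N(0,1)$ and $P_1=N(\delta,1)$, and both $c$ and $c_0$ are squared differences.

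**Corollary 1.** In this model, define $\lambda\in(0,1)$ and $r^*$ by

$$\lambda^2-\lambda-\log(1-\lambda)=2rR,\qquad r^*=\frac{\lambda^2-\lambda-\log(1-\lambda)}{\log\{1+\lambda^2/(1-\lambda)\}}.$$

For $r>1$ with $r\neq r^*$, Proposition 1 holds with $Q=N(\beta\delta,s^2)$, where:

- if $r>r^*$, then $\beta=\lambda$ and $s^2=1-\lambda+\lambda^2$;
- if $r<r^*$, then $s\in(0,1)$ solves $s^2-1-\log s^2=2(r-1)R$, and

$$\beta=\frac{1-s^2}{1-s\sqrt{1-e^{-2R}}}<\lambda .$$

For optimal matching, the conclusion also holds for linear $\mu$, so $\beta$ is the fraction of the bias that is removed. In expectation, matching with replacement removes the limiting fraction $\lambda$ for every $r$.

As $d/\log N_0$ grows, $\lambda\to0$ and $r^*\to3/2$. As $r$ decreases to one, $\beta\to0$.

## 5 Fixed fraction of treated units

The last observation suggests that nothing is removed when the groups are of comparable size, as they are under ordinary random sampling. The second constraint in (1) then forces $q=p_0$.

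**Condition 3.** We have $r=1$ and $N_1/N_0\to\theta\in(0,1)$. The functions $c$ and $c_0$ are bounded. For some $\varepsilon>0$ and bounded $a,b$, the measure $\gamma=e^{-w/\varepsilon}(p_1\otimes p_0)$, with $w=c-b+a$, has marginals $p_1,p_0$ and satisfies $\mathrm{KL}(\gamma\|p_1\otimes p_0)=R$. The function $a$ is not $p_0$-almost surely constant.

There is no lattice restriction. For example, the condition holds for the Hamming distance on binary covariates with a common prevalence other than one-half, if $R$ is less than the entropy of one covariate.

Call a matching *non-wasteful* if $D_{i\,m(i)}\le D_{ij}$ for every treated unit $i$ and every unmatched control $j$. This includes greedy matching in any order and optimal matching for any strictly increasing transformation of $D$.

**Proposition 2.** Given Conditions 1 and 3, let $m$ be any non-wasteful matching constructed from the covariates. Up to $o_p(N_1)$ units, $\mathcal M$ consists of the $N_1$ controls with the largest values of $\sum_ka(V_k)$. Consequently,

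$$\hat\tau-\tau\ \longrightarrow\ \int\mu\,dP_1-\int\mu\,dP_0\qquad\text{in probability.}$$

The limit is the bias of the unadjusted difference in means. The matched controls could have been chosen without looking at the treated sample, and a propensity score below one-half offers no protection.

## 6 Discussion

Gu and Rosenbaum (1993) observed in simulations that optimal matching can produce closer pairs than greedy matching without producing better balance. Proposition 1 establishes an asymptotic form of the second finding. What changes the bias is the size of the pool, the distance, and whether controls may be reused.

The results also bear on diagnostics. Checking that estimated propensity scores stay below one-half rules out the scarcity described by Sävje (2022), but not the scarcity described here. A more informative check is to count how many distinct controls are used by matching with replacement. In the abundant case, that count is $N_1-o_p(N_1)$.

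The analysis has limits. It assumes independent blocks, a known distance, and an outcome regression that involves a fixed number of blocks. It omits the borderline between the two cases. It gives no rate of convergence, and since $d$ grows only logarithmically, the approach to the limit may be slow.

---

# Supplement

## S1 Results from the literature

**Theorem S1** (Stone, 1965). Let $\xi_1,\xi_2,\dots$ be independent and identically distributed in $\mathbb R^n$, with mean zero and finite covariance $\Sigma$. Suppose that their characteristic function has modulus less than one away from the origin. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. For every cube $K$, uniformly in $x$,

$$d^{n/2}\operatorname{pr}(\xi_1+\dots+\xi_d\in x+K)=|K|\,\varphi_\Sigma(x/\sqrt d)+o(1).$$

Two consequences are used. First, the left side is bounded uniformly in $x$ and $d$. Second, if $f$ is bounded, compactly supported and almost everywhere continuous, and $x_d=o(\sqrt d)$, then

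$$d^{n/2}\,\mathrm Ef(\xi_1+\dots+\xi_d+x_d)\to\varphi_\Sigma(0)\int f.$$

**Theorem S2** (Mossel et al., 2013). Let $V$ have independent and identically distributed coordinates. Obtain $\tilde V$ by resampling each coordinate independently with probability $\vartheta>0$. If $f$ and $g$ take values in $[0,1]$ and have means at least $\eta>0$, then $\mathrm E\{f(V)g(\tilde V)\}$ is bounded below by a positive constant depending only on $\eta$ and $\vartheta$.

The constant does not depend on the coordinate space, so the statement passes from finite to general spaces by approximation.

## S2 Proofs of lemmas

### S2.1 Proof of Lemma 1

The marginal requirements in Definition 1 are equivalent to

$$a(v')=\varepsilon\log\int e^{(b-c)/\varepsilon}\,p_1(dv),\qquad b(v)=-\varepsilon\log\int e^{-(c+\rho a/\sigma)/\varepsilon}\,p_0(dv'). \tag{S1}$$

Substituting the first equation into the second gives a map of $b$ that contracts the supremum norm by the factor $\rho/\sigma<1$. It has a bounded fixed point when $c$ is bounded. For any $\gamma'$ with marginals $p_1$ and $q'$, the objective (2) equals

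$$\int b\,dp_1+\varepsilon\,\mathrm{KL}(\gamma'\|\gamma)+\rho\,\mathrm{KL}(q'\|q).$$

Hence $\gamma$ is the unique minimizer.

For the second part, the feasible set of (1) is weakly compact, and $p_1\otimes p_0$ satisfies both constraints strictly. A minimizer and multipliers with complementary slackness therefore exist.

Suppose that $\varepsilon=0$. The minimizer then minimizes $\int c\,d\gamma$ among couplings of its marginals with finite relative entropy. By block approximation, it does so among all such couplings. By Brenier's theorem, it is concentrated on the graph of a function, which is null for $p_1\otimes p_0$. This violates the first constraint. Thus $\varepsilon>0$, and parts 1, 2 and 4 of Condition 2 follow.

By (S1), $a$ and $b$ extend to real analytic functions on the whole space. An analytic function that is constant modulo one on a set of positive measure is constant. If $sa+tw$ were constant in $v'$ for two values of $v$, the cross term in $c$ would force $t=0$. This settles the abundant case. In the scarce case, $q\ne p_0$, so $a$ is not constant and $s=0$ as well. The cross term gives the second lattice requirement in the same way. ∎

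### S2.2 Proof of Lemma 2

For the two optimal methods, superimpose the matchings before and after the deletion. Their symmetric difference consists of alternating cycles and paths, and cycles do not affect $\mathcal M$.

A path that avoids the deleted unit joins two controls. It can be switched in both matchings. This preserves the sum of their objectives, including the tie-breaking terms, so both would remain optimal. That contradicts the uniqueness of $\mathcal M$. The only possible path therefore starts at the deleted unit. From a treated unit, it ends at a control that is released. From a matched control, it ends at a control that is added.

For greedy matching, consider two runs whose sets of available controls are nested and differ by at most one element. The property is preserved at every step, because the choice from the larger set is also the choice from the smaller set unless it is the extra element. The claims follow. ∎

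The last argument also applies to greedy matching *on a graph*, where each treated unit takes its nearest available neighbor if it has one. Deleting a control then changes the matched set by at most two elements.

## S3 Proof of Proposition 1

### S3.1 Overview of proof

The distances of each treated unit are recentered, and a caliper is imposed on the recentered values. The pairs inside the caliper essentially form a sparse graph. A change of measure and Theorem S1 give the limiting number of copies of every tree in this graph. The limits do not depend on $(P_1,P_0,c_0)$, and the confounder of a control is asymptotically a draw from $Q$ independent of the graph around it.

Greedy matching is a local rule, so its limit follows directly. For optimal matching, only the optimal value is shown to be local, and a perturbation of $c_0$ then identifies the matched controls.

The passage to local statistics follows the objective method of Aldous and Steele (2004). The local approximability of greedy and maximum weight matchings is known (Nguyen & Onak, 2008), and the versions needed here are proved below. Jin (2026) studies imbalance through a perturbed objective in fixed dimension.

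### S3.2 Definitions and intermediate results

Put

$$\mathbf P_1=P_1\otimes p_1^{d},\qquad \mathbf P_0=P_0\otimes p_0^{d},\qquad \mathbf Q=Q\otimes q^{d},\qquad \boldsymbol\Gamma=\Gamma\otimes\gamma^{d}.$$

Let $\ell=\sqrt d$ in the scarce case and $\ell=1$ in the abundant case. Define

$$A(x')=a_0(z')+\sum_ka(v_k')-\sigma\log\frac{N_0}{N_1\ell},$$

$$H(x,x')=w_0(z,z')+\sum_kw(v_k,v_k')+\varepsilon\log\frac{N_1}{\sqrt d}.$$

By Definition 1,

$$N_0\,d\mathbf P_0=N_1\ell\,e^{-A/\sigma}d\mathbf Q,\qquad N_1\,d(\mathbf P_1\otimes\mathbf Q)=\sqrt d\,e^{H/\varepsilon}d\boldsymbol\Gamma. \tag{S2}$$

The *reduced distance* is $S_{ij}=H_{ij}-A_j$. We have $D_{ij}=B_i+S_{ij}$, where $B_i$ is $b_0(Z_i)+\sum_kb(V_{ik})$ plus a constant that does not involve $(P_1,P_0,c_0)$.

Note that $\int a\,dq=\sigma\,\mathrm{KL}(q\|p_0)$ and $\int w\,d\gamma=-\varepsilon\,\mathrm{KL}(\gamma\|p_1\otimes q)$. Leaving out the terms in $Z$, the means under $\boldsymbol\Gamma$ are therefore as follows.

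- In the scarce case, $A$ and $H$ have means $O(\log d)$.
- In the abundant case, $S$ has mean $O(\log d)$, and $A$ has mean $-2\kappa d+O(1)$ for some $\kappa>0$.

A *window* is a requirement on a pair $(i,j)$. In the scarce case, it requires $(A_j,H_{ij})$ to lie in a fixed bounded polygon. In the abundant case, it requires $A_j\le-\kappa d$ and that $S_{ij}$ lie in a fixed bounded interval. The graph of a window joins the pairs that satisfy it, with edge labels $S_{ij}$.

Fix $M\ge3$. A pair is *eligible* if $S_{ij}<M$, and its *gain* is $g_{ij}=M-S_{ij}$. Let $J_M$ be the largest total gain of a partial matching. Let $G_L$ be the window graph of the eligible pairs that satisfy

- $|A_j|\le L$ and $H_{ij}\ge-L$, in the scarce case;
- $A_j\le-\kappa d$ and $S_{ij}\ge-L$, in the abundant case.

Gains on $G_L$ are at most $M+2L$.

A function $f(G,j)$ of a labeled graph and a control is *local* if it has four properties:

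- it is bounded;
- it vanishes when $j$ is isolated;
- for some fixed $k$, it depends only on the rooted labeled graph formed by the paths of length at most $k$ from $j$;
- for each shape of that graph, it is almost everywhere continuous in the labels.

**Lemma S1.** For every local $f$ and bounded measurable $\mu$,

$$N_1^{-1}\,\mathrm E\sum_jf(G_L,j)\mu(Z_j)\to\Lambda(f)\int\mu\,dQ,$$

where $\Lambda(f)$ is finite and does not depend on $\mu$ or $(P_1,P_0,c_0)$.

**Lemma S2.** With an empty maximum read as zero,

$$\lim_{L\to\infty}\limsup_{d\to\infty}\ N_1^{-1}\,\mathrm E\sum_j\max_i\{1+g_{ij}:(i,j)\text{ is eligible and not in }G_L\}=0.$$

In the abundant case, the maximum may be replaced by a sum.

**Lemma S3.** There are numbers $\eta_M$, tending to zero as $M\to\infty$, with the following property. For any random set of at most $N_1$ controls, the expected number of treated units with no eligible control outside the set is at most $\{\eta_M+o(1)\}N_1$.

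**Lemma S4.** The ratio $\mathrm EJ_M/N_1$ has a finite limit that does not depend on $(P_1,P_0,c_0)$.

None of these lemmas uses the sign of $c_0$.

### S3.3 Main proof

Let $\bar\mu=N_1^{-1}\sum_{j\in\mathcal M}\mu(Z_j)$. Given the covariates, the outcome residuals of the matched controls are independent and centered. Condition 1 thus gives

$$\hat\tau-\tau=\int\mu\,dP_1-\bar\mu+o_p(1). \tag{S3}$$

We may assume that $\int\mu\,dQ=0$ and $|\mu|\le1$. Apply the Efron–Stein inequality, comparing $N_1\bar\mu$ with its value after the deletion of one unit. Lemma 2 gives $\operatorname{var}(\bar\mu)\le5/N_1$. It suffices to prove that $\mathrm E\bar\mu\to0$.

*Optimal matching.* Replace $c_0(z,z')$ by $c_0(z,z')+h\mu(z')$. The contraction defined by (S1) acts on the functions at bounded distance from $b_0$, and it moves $b_0$ by at most $|h|\varepsilon/\sigma$. The perturbed triple therefore has potentials with

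$$|b_0^h-b_0|\le|h|,\qquad |a_0^h-a_0|\le2|h|.$$

The perturbed coupling and its second marginal both have mass one, so

$$\int e^{(a_0^h-a_0)/\sigma}dQ=1,\qquad \int\exp\left\{\frac{b_0^h-b_0-h\mu}{\varepsilon}-\frac{\rho(a_0^h-a_0)}{\varepsilon\sigma}\right\}d\Gamma=1.$$

Expanding the first identity gives $\int(a_0^h-a_0)\,dQ=O(h^2)$. Expanding the second then gives $\int(b_0^h-b_0)\,dP_1=O(h^2)$.

Take a partial matching that attains $J_M$, and replace it by the optimal matching of the same treated units. The result $m'$ also attains $J_M$, and its controls lie in $\mathcal M$ by Lemma 2. Let $U$ be the number of treated units it leaves out. These units have no unmatched eligible control, so Lemma S3 gives $\mathrm EU\le\{\eta_M+o(1)\}N_1$.

The perturbed gains are $g_{ij}-h\mu(Z_j)+(b_0^h-b_0)(Z_i)$. Using $m'$ in the perturbed problem gives

$$J_M^h\ge J_M-hN_1\bar\mu+\sum_{i\in\mathcal T}(b_0^h-b_0)(Z_i)-2|h|U.$$

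By Lemma S4, $\mathrm EJ_M^h-\mathrm EJ_M=o(N_1)$. Hence

$$\liminf_{d\to\infty}\ h\,\mathrm E\bar\mu\ge-O(h^2)-2|h|\eta_M.$$

Let $M\to\infty$, divide by $|h|$, and let $h\to0$ from either side. It follows that $\mathrm E\bar\mu\to0$.

*Root-optimal matching.* By the law of large numbers, $B_i/d\to\bar c=\int c\,d\gamma$ in probability. We have $\bar c>0$, since otherwise $c$ would vanish almost everywhere and (S1) would give $\gamma=p_1\otimes p_0$. Call $i$ regular if $|B_i/d-\bar c|\le\delta_d$, where $\delta_d\to0$ slowly enough that the probability of being regular tends to one. For regular $i$, put

$$\tilde g_{ij}=2\sqrt{\bar cd}\,\bigl(\sqrt{B_i+M}-\sqrt{D_{ij}}\bigr)=\frac{2\sqrt{\bar cd}}{\sqrt{B_i+M}+\sqrt{D_{ij}}}\;g_{ij}.$$

Let $m'$ maximize the sum of $\tilde g_{ij}$ over partial matchings of regular units. As before, its controls can be taken inside $\mathcal M$, and $\mathrm EU\le\{\eta_M+o(1)\}N_1$.

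For large $d$, we have $\tilde g_{ij}\le3g_{ij}$ on eligible pairs, and $\tilde g_{ij}/g_{ij}\to1$ uniformly on $G_L$. By Lemma S2, the expected sum of $g_{ij}$ over $m'$ is therefore $\mathrm EJ_M-o(N_1)$. The perturbation argument applies unchanged.

*Greedy matching.* Run greedy matching on the graph of eligible pairs. By induction, every control available in the unrestricted run is also available in this run. The controls it selects thus lie in $\mathcal M$, and Lemma S3 bounds the number that are missing.

Next replace the graph of eligible pairs by $G_L$. The two graphs agree after deleting the controls that have an eligible pair outside $G_L$. By Lemma S2 and the remark ending Section S2.2, the expected change in the matched set is an arbitrarily small fraction of $N_1$ for large $L$.

The treated units are exchangeable, so their order may be taken uniformly random and independent of the covariates. Let $f_k(G_L,j)$ be the probability, over the order, that $j$ is selected when greedy matching is run on its neighborhood of depth $2k$. Set $f_k=0$ if two labels there are tied. This function is local. By Lemma S5 below, ties concern only $o(N_1)$ controls in expectation.

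Apart from ties, the local run gives the correct status of $j$ unless a path from $j$ visits $k$ treated units in decreasing order of arrival. By Lemma S5, the expected number of such paths is at most $\{C^{2k}/k!+o(1)\}N_1$. Lemma S1 gives $\mathrm E\sum_jf_k(G_L,j)\mu(Z_j)=o(N_1)$. Letting $k$, then $L$, and then $M$ tend to infinity proves that $\mathrm E\bar\mu\to0$.

*Matching with replacement.* Consider the abundant case. Remove the treated units that have no eligible control, have an eligible pair outside $G_L$, or share a neighbor in $G_L$ with another treated unit. By Lemmas S2, S3 and S5, their expected fraction can be made arbitrarily small. The remaining units have distinct nearest controls. With ties broken by index, every nearest control belongs to $\mathcal M$. The two estimators therefore differ by $o_p(1)$. ∎

### S3.4 Counting trees

Let $T$ be a finite tree whose vertices are alternately treated and control. Write $T_0$ for its control vertices and $|T|$ for its number of edges. An embedding is an injective, type-preserving map of its vertices to units.

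**Lemma S5.** Fix a window, a tree $T$ with $|T|\ge1$, and a vertex $j\in T_0$. Let $f$ be a bounded, almost everywhere continuous function of the edge labels, and let $\mu$ be bounded and measurable. Summing over embeddings of $T$ in the graph of the window,

$$N_1^{-1}\,\mathrm E\sum f\,\mu(Z_j)\to\Lambda_T(f)\int\mu\,dQ.$$

In the scarce case,

$$\Lambda_T(f)=\varphi_T\int f\prod_{l\in T_0}e^{-x_l/\sigma}\prod_{e}e^{y_e/\varepsilon}\,dx\,dy,$$

where each edge $e$ with control endpoint $l$ has $(x_l,y_e)$ in the window and label $y_e-x_l$.

In the abundant case, $\Lambda_T(f)=\varphi_T\int f\prod_ee^{s_e/\varepsilon}\,ds$ over the window if $T$ has one treated vertex, and $\Lambda_T(f)=0$ otherwise.

The constants satisfy $\varphi_T\le C^{|T|}$ and do not depend on the window or on $(P_1,P_0,c_0)$. A fixed connected graph containing a cycle has $o(N_1)$ embeddings in expectation.

*Proof.* Let $\mathrm E_T$ denote expectation under the Markov chain indexed by $T$ in which every edge has law $\boldsymbol\Gamma$. Apply (S2) once for each control vertex and once for each edge. A tree has one more vertex than it has edges. Hence, for any nonnegative function $\Phi$ of the covariates, the sum over all embeddings satisfies

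$$\mathrm E\sum\Phi=\{1+o(1)\}N_1\,\ell^{|T_0|}d^{|T|/2}\ \mathrm E_T\Bigl(\Phi\prod_{l\in T_0}e^{-A_l/\sigma}\prod_ee^{H_e/\varepsilon}\Bigr). \tag{S4}$$

Under $\mathrm E_T$, the $d+1$ components form independent chains, the last $d$ are identically distributed, and $Z_j\sim Q$.

*Scarce case.* Condition on the chain of $Z$. The vector of all $A_l$ and $H_e$ is a centered sum of $d$ independent and identically distributed vectors, plus a shift of order $\log d$. Its dimension is $|T_0|+|T|$.

To check the lattice hypothesis of Theorem S1, suppose that a linear combination of the coordinates of one summand is constant modulo one. Root the tree at a treated vertex, take a leaf other than the root, and condition on all other vertices. By part 3 of Condition 2, the coefficients belonging to the leaf and its edge vanish. Removing leaves one at a time shows that all coefficients vanish.

Theorem S1 now gives the conditional limit $\Lambda_T(f)$, where $\varphi_T$ is the normal density at zero for the covariance of one summand. The limit does not depend on the values of $Z$. The uniform bound in Theorem S1 permits dominated convergence over these values, which produces the factor $\int\mu\,dQ$.

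When a leaf is added, the Schur complement of its coordinates in the covariance matrix is at least their mean conditional covariance given the parent. The latter is one of two fixed positive definite matrices. Hence $\varphi_T\le C^{|T|}$.

For a graph with a cycle, choose a spanning tree $T$ and an additional edge $e$. Under $\mathrm E_T$, one component of the endpoints of $e$ has a law $\gamma'$ with marginals $p_1$ and $q$. Data processing gives $\mathrm{KL}(\gamma'\|p_1\otimes q)\le\mathrm{KL}(\gamma\|p_1\otimes q)=R$, so

$$\int w\,d\gamma'=\varepsilon\,\mathrm{KL}(\gamma'\|\gamma)-\varepsilon\,\mathrm{KL}(\gamma'\|p_1\otimes q)\ge\varepsilon\,\mathrm{KL}(\gamma'\|\gamma)-\varepsilon R.$$

We claim that $\gamma'\neq\gamma$. If $K$ is the conditional expectation operator of $\gamma$, that of $\gamma'$ is $(KK^*)^nK$ for some $n\ge1$. Equality would make the positive operator $KK^*$ a projection. Since $\gamma$ has a positive density with respect to $p_1\otimes q$, this operator fixes only constants. We would obtain $\gamma=p_1\otimes q$, contradicting $R>0$.

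Given the chain of $Z$, the mean of $H_e$ therefore grows linearly in $d$. All moments are finite, so the probability that $e$ satisfies the window is smaller than any power of $d$. Dominated convergence in (S4) shows that the count is $o(N_1)$.

*Abundant case.* Here $\sigma=\varepsilon$, and the product in (S4) equals

$$\prod_ee^{S_e/\varepsilon}\prod_{l\in T_0}e^{(\deg l-1)A_l/\varepsilon}.$$

If $T$ has two or more treated vertices, some control has degree at least two, and the product is exponentially small on the window. This also disposes of graphs with cycles.

If $T$ has one treated vertex, apply Theorem S1 to the vector $(S_e)$ as above. Given the chain of $Z$, the requirement $A_l\le-\kappa d$ fails with probability smaller than any power of $d$, so it does not affect the limit. ∎

### S3.5 Proofs of Lemmas S1–S4

*Proof of Lemma S1.* Let $\mathcal N_j$ be the set of edges on paths of length at most $k$ from $j$. Regard $f$ as a function of subsets of $\mathcal N_j$, and let $\Delta_F$ be the iterated difference for adding the edges in $F$. Order the edges arbitrarily. Telescoping $n$ times gives

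$$f(\mathcal N_j)=\sum_{|F|<n}\Delta_Ff(\varnothing)+\sum_{|F|=n}\Delta_Ff(\{e\in\mathcal N_j:e<\min F\}).$$

The term $\Delta_Ff(\varnothing)$ vanishes unless $F$ is nonempty and each of its edges lies on a path in $F$ of length at most $k$ from $j$. After multiplication by $\mu(Z_j)$ and summation over $j$, the first sum is thus a finite combination of the counts in Lemma S5. Its limit has the required form.

The second sum is at most $2^n\|f\|_\infty\binom{|\mathcal N_j|}{n}$ in absolute value. Every set of $n$ edges in $\mathcal N_j$ lies in a connected graph rooted at $j$, of depth at most $k$, with between $n$ and $kn$ edges. Graphs with cycles are negligible. By Lemma S5,

$$\limsup_{d\to\infty}\ \frac{2^n}{N_1}\,\mathrm E\sum_j\binom{|\mathcal N_j|}{n}\le\sum_{|T|\ge n}\frac{C_1^{|T|}}{|\mathrm{Aut}\,T|},$$

where the sum is over rooted trees of depth at most $k$, and $C_1$ does not depend on $n$. The full series equals $e_k$, where $e_0=1$ and $e_{l+1}=\exp(C_1e_l)$. It is finite, so its tail vanishes as $n\to\infty$. ∎

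*Proof of Lemma S2.* We use (S4) for a single control and for a single edge. The uniform bound in Theorem S1, applied on unit cubes, bounds the expectations by constant multiples of the corresponding Lebesgue integrals. Constants may depend on $M$.

In the scarce case, a control with $A_j>L$ contributes at most $1+M+A_j+\sum_i(-H_{ij})_+$. The expected total is at most

$$CN_1\int_L^\infty(1+x)e^{-x/\sigma}dx\ \Bigl\{1+\int_{-\infty}^0(1+|y|)e^{y/\varepsilon}dy\Bigr\}.$$

For the other controls, replace the maximum by a sum. We must then integrate $(1+M+x-y)e^{y/\varepsilon-x/\sigma}$ over the part of $\{y<M+x\}$ where either $x<-L$, or $|x|\le L$ and $y<-L$. The integral is at most $CL^2e^{-L(1/\varepsilon-1/\sigma)}$. Since $\sigma>\varepsilon$, both bounds vanish as $L\to\infty$.

In the abundant case, pairs with $S_{ij}<-L$ contribute at most $CN_1\int_{-\infty}^{-L}(1+|s|)e^{s/\varepsilon}ds$. Pairs with $A_j>-\kappa d$ contribute

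$$N_1\sqrt d\ \mathrm E_{\boldsymbol\Gamma}\{(1+M-S)e^{S/\varepsilon};\ S<M,\ A>-\kappa d\}.$$

This is $o(N_1)$, by conditioning on the confounders and using dominated convergence as in Lemma S5. ∎

*Proof of Lemma S3.* In the scarce case, use the window $-M/2-1\le A_j\le-M/2$ and $-1\le H_{ij}\le0$. In the abundant case, use the window with $M-1\le S_{ij}<M$. All its pairs are eligible. Let $\nu$ be the integral over the window of $e^{y/\varepsilon-x/\sigma}$ or of $e^{s/\varepsilon}$, respectively. Then $\nu\to\infty$ as $M\to\infty$.

Consider the vector $(a,w)$ in the scarce case and the scalar $w-a$ in the abundant case. Let $\Sigma_1$ be its mean conditional covariance given $V$, and $\Sigma_2$ the covariance of its conditional mean. For a star with a treated center and $k$ leaves, the covariance matrix in Lemma S5 has diagonal blocks $\Sigma_1+\Sigma_2$ and off-diagonal blocks $\Sigma_2$. Hence $\varphi_T=\mathrm E\zeta^k$, where $\zeta=\varphi_{\Sigma_1}(\Xi)$ and $\Xi\sim N(0,\Sigma_2)$.

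The $k$th factorial moment of the degree of a treated unit thus converges to $\nu^k\mathrm E\zeta^k$. The variable $\zeta$ is bounded, strictly positive, and does not depend on $M$. The degree therefore converges to a mixed Poisson variable with conditional mean $\nu\zeta$. The limiting probability that the degree is less than $\nu^{3/4}$ tends to zero as $M\to\infty$.

Lemma S5 also gives $\mathrm E\sum_j(\deg j)^2\le\{C\nu+o(1)\}N_1$, with $C$ independent of $M$. By the Cauchy–Schwarz inequality, any random set of at most $N_1$ controls meets at most $\{C\sqrt\nu+o(1)\}N_1$ edges in expectation. So the expected number of treated units that have degree at least $\nu^{3/4}$ and all their neighbors in the set is at most $\{C\nu^{-1/4}+o(1)\}N_1$. ∎

*Proof of Lemma S4.* By Lemma S2, it suffices to consider matchings in $G_L$. This graph has $O(N_1)$ edges in expectation, and its gains are at most $\bar g=M+2L$. Delete all vertices of degree greater than $n$. The expected optimal gain changes by $O(N_1/n)$.

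Let $N'$ be the number of non-isolated vertices that remain. By linear programming duality, the optimal gain is the minimum of

$$\sum_j\pi_j+\sum_i\max\Bigl\{0,\ \max_{j\sim i}(g_{ij}-\pi_j)\Bigr\}$$

over $\pi_j\in[0,\bar g]$. Replace the term for $i$ by $t\log\{1+\sum_{j\sim i}e^{(g_{ij}-\pi_j)/t}\}$. This changes the objective by at most $N't\log(1+n)$.

The new objective is smooth and convex, and its partial derivatives are bounded by $1+n$. Run $k$ steps of projected gradient descent from zero, with step size $\bar g/\{(1+n)\sqrt k\}$. By the standard bound for this method, the average iterate is within $\bar g(1+n)N'/\sqrt k$ of the minimum.

Each coordinate of the average iterate is a continuous function of the labels within a fixed distance. Divide the term of each treated unit equally among its neighbors. The resulting value has the form $\sum_jf(G_L,j)$ for a local function $f$ that does not involve $(P_1,P_0,c_0)$. Apply Lemma S1 with $\mu=1$. The three errors are arbitrarily small fractions of $N_1$ when $n$ is large and then $t$ is small and $k$ is large. ∎

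## S4 Proof of Corollary 1

For $u,s\in(0,1)$, let $\gamma$ be the centered normal distribution with variances $1$ and $s^2$ and correlation $u$. Then

$$2\,\mathrm{KL}(q\|p_0)=s^2-1-\log s^2,\qquad 2\,\mathrm{KL}(\gamma\|p_1\otimes q)=-\log(1-u^2).$$

Comparing the coefficients of $vv'$ and $v'^2$ shows that the identities in Definition 1 hold with quadratic potentials and

$$\varepsilon=\frac{2s(1-u^2)}{u},\qquad \sigma=\frac{2s(s-u)}{1-s^2}.$$

Put $x=us$ and $\beta=(1-s^2)/(1-x)$. Direct calculation gives

$$\frac2{2+\sigma}=\beta,\qquad \rho=\sigma-\varepsilon=\frac{2s(1-x)}{u(1-s^2)}\,(x-\beta),$$

and

$$2\,\mathrm{KL}(\gamma\|p_1\otimes p_0)=\Psi(\beta,x):=-\beta(1-x)-\log\{(1-x)(1+x-\beta)\}.$$

The function $\Psi(\beta,\beta)=\beta^2-\beta-\log(1-\beta)$ is increasing. The equations $\rho=0$ and $\Psi=2rR$ thus have the unique solution $x=\beta=\lambda$. At that solution,

$$s^2=1-\lambda+\lambda^2,\qquad -\log(1-u^2)=\log\{1+\lambda^2/(1-\lambda)\}.$$

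It satisfies the second constraint in (1) strictly exactly when $r>r^*$. This is the abundant case.

For $r<r^*$, choose $u$ and $s$ so that both constraints hold with equality. This gives $u^2=1-e^{-2R}$ and the stated $s$. Vary $r$ with $rR$ fixed. The difference $x-\beta$ is continuous, vanishes only at $r^*$, and is positive as $r\downarrow1$. Hence $\rho>0$ for $1<r<r^*$. Moreover, $\partial\Psi/\partial x>0$ when $x\ge\beta$. Therefore $2rR>\Psi(\beta,\beta)$, and $\beta<\lambda$.

The moment condition is immediate. The lattice condition follows as in Lemma 1.

For the confounder, let $\Gamma$ be the law of $(V+\delta,V'+t)$ with $(V,V')\sim\gamma$. Up to constants, the two identities in Definition 1 require

$$a_0(z')=a(z'-t)+\sigma tz'\qquad\text{and}\qquad a_0(z')=a(z'-t)+2(\delta-t)z'.$$

They agree when $t=2\delta/(2+\sigma)=\beta\delta$. Thus $Q=N(\beta\delta,s^2)$.

It remains to treat linear $\mu$. Compare the optimal matching $m$ with a matching $m_V$ that is optimal when $Z$ is ignored. The matching $m$ has no larger total distance and no smaller distance in the $V_k$, so it has no larger distance in $Z$. Since $m_V$ is independent of the confounders,

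$$N_1^{-1}\,\mathrm E\sum_i(Z_i-Z_{m(i)})^2\le2+\delta^2.$$

Truncation now extends Proposition 1 to linear $\mu$.

The same bound holds for nearest neighbors. The law of one unit's nearest control does not depend on $N_1$, so it can be computed with $N_1$ small enough for the abundant case to apply. This gives the fraction $\lambda$. ∎

## S5 Proof of Proposition 2

In this section, define

$$A(x')=d^{-1/2}\sum_k\Bigl\{a(v_k')-\int a\,dp_0\Bigr\},\qquad H(x,x')=d^{-1/2}\Bigl\{\sum_kw(v_k,v_k')+\varepsilon\log N_1\Bigr\}.$$

Then $D_{ij}=B_i+\sqrt d\,(H_{ij}-A_j)+O(1)$ uniformly, for some $B_i$ depending only on $X_i$. The function $\psi=N_1e^{-\sqrt dH/\varepsilon}$ is the density of $\boldsymbol\Gamma=(P_1\otimes P_0)\otimes\gamma^d$ with respect to $\mathbf P_1\otimes\mathbf P_0$. Under $\boldsymbol\Gamma$, the variable $H$ has bounded second moment. Fix $\delta>0$.

*Step 1: the population.* We claim that for every $\eta>0$ there is $\kappa>0$ such that, for large $d$,

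$$\mathrm E_{\boldsymbol\Gamma}\{f(X)g(X');\ \delta<H<2\delta\}\ge\kappa \tag{S5}$$

whenever $f$ and $g$ take values in $[0,1]$ and have means at least $\eta$.

Because $w$ is bounded, $\gamma=\vartheta(p_1\otimes p_0)+(1-\vartheta)\gamma^\circ$ for some $\vartheta\in(0,1)$ and some coupling $\gamma^\circ$. Thus $V'$ can be generated by resampling each coordinate of $V$ with probability $\vartheta$ and then applying the kernel of $\gamma^\circ$. By Theorem S2, the measures

$$\nu_d(\cdot)=\mathrm E_{\boldsymbol\Gamma}(fg;\ H\in\cdot)$$

have total mass bounded away from zero. They are also tight.

Let $K_t$ be the operator with kernel $e^{-w/\varepsilon}e^{\mathrm itw}$ relative to $p_1\otimes p_0$. The part with kernel $(e^{-w/\varepsilon}-\vartheta)e^{\mathrm itw}$ has norm at most $1-\vartheta$, by the Schur test. The sum of the fourth powers of the singular values of the kernel $e^{\mathrm itw}$ is $\mathrm E\cos(t\Delta)$, where

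$$\Delta=w(V,V')-w(V,\tilde V')-w(\tilde V,V')+w(\tilde V,\tilde V')$$

and the four arguments are independent. If $\Delta$ vanished almost surely, $\gamma$ would be a product measure, contradicting $R>0$. Hence, for small $t$ and some $c_1>0$,

$$\|K_t\|\le1-\vartheta+\vartheta\{\mathrm E\cos(t\Delta)\}^{1/4}\le1-c_1t^2.$$

The Fourier transform of $\nu_d$ at $t$ is bounded by $\|K_{t/\sqrt d}\|^d$. Any weak limit of such measures is therefore nonzero and has Fourier transform bounded by $e^{-c_1t^2}$. It has a real analytic density, so it gives positive mass to $(\delta,2\delta)$. A sequence violating (S5) for every $\kappa$ would contradict this.

*Step 2: the sample.* Put $\chi=\kappa-\psi\,\mathbf 1(\delta<H<2\delta)$, and define

$$\Omega(\pi_1,\pi_0)=\sup_{0\le f,g\le1}\iint fg\chi\,d\pi_1d\pi_0=\sup_{0\le g\le1}\int\Bigl(\int g\chi\,d\pi_0\Bigr)_+d\pi_1.$$

By (S5), $\Omega(\mathbf P_1,\mathbf P_0)\le\kappa\eta$. Under $\mathbf P_1\otimes\mathbf P_0$,

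$$\mathrm E\chi^2\le\kappa^2+N_1e^{-\delta\sqrt d/\varepsilon}=o(N_1).$$

Use symmetrization and the contraction principle (Ledoux & Talagrand, 1991), with independent signs $e_i$. Replacing $\mathbf P_1$ by its empirical measure increases the expectation of $\Omega$ by at most

$$2\,\mathrm E\int\Bigl|N_1^{-1}\sum_ie_i\chi(X_i,x')\Bigr|\,\mathbf P_0(dx')\le2(\mathrm E\chi^2/N_1)^{1/2}=o(1).$$

Conditionally on the treated sample, the same argument replaces $\mathbf P_0$ by its empirical measure.

Suppose that $\mathcal T'\subset\mathcal T$ and $\mathcal C'\subset\mathcal C$ have no pair with $H_{ij}<2\delta$. Then $\kappa|\mathcal T'||\mathcal C'|/(N_1N_0)$ is at most the empirical value of $\Omega$. Since $\eta$ is arbitrary,

$$\min(|\mathcal T'|,|\mathcal C'|)=o_p(N_1) \tag{S6}$$

uniformly over all such sets.

*Step 3: the matching.* Under $\mathbf P_0$, the variable $A$ converges to a nondegenerate normal distribution. Let $t$ be the point above which that distribution has mass $\theta$, and put $\mathcal H=\{j:A_j>t\}$. Then $|\mathcal H|=N_1+o_p(N_1)$.

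Markov's inequality applied to $\psi$ gives $\operatorname{pr}(H_{ij}<-\delta)\le e^{-\delta\sqrt d/\varepsilon}/N_1$. Thus all but $o_p(N_1)$ treated units have $H_{ij}\ge-\delta$ for every control. Let $\mathcal T'$ consist of those among them with $A_{m(i)}<t-2\delta$. Let $\mathcal C'$ consist of the unmatched controls with $A_j>t+2\delta$. For $i\in\mathcal T'$ and $j\in\mathcal C'$, non-wastefulness gives

$$H_{ij}\ge H_{i\,m(i)}+A_j-A_{m(i)}-o(1)\ge3\delta-o(1).$$

Hence (S6) applies.

At most $C\delta N_1+o_p(N_1)$ controls have $|A_j-t|\le2\delta$. So one of the sets $\mathcal M\setminus\mathcal H$ and $\mathcal H\setminus\mathcal M$ has at most $C\delta N_1+o_p(N_1)$ elements. Their sizes differ by $o_p(N_1)$, and $\delta$ is arbitrary, so both sizes are $o_p(N_1)$.

Membership of $\mathcal H$ is independent of $Z$. The average of $\mu$ over $\mathcal M$ therefore converges to $\int\mu\,dP_0$ in probability. Equation (S3), which uses only Condition 1, completes the proof. ∎
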